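# Sum-of-Squares Lower Bounds for Densest $k$-Subgraph Beyond the Log-Density Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Densest $k$-Subgraph asks for the $k$ vertices of a graph that span the most edges. On $\mathcal G_{n,p}$ with $p=n^{-\beta}$ and $k=n^\alpha\le\sqrt n$, a polynomial-time algorithm of Bhaskara et al. rules out $k$-subgraphs of density $n^{-\gamma}$ when $\gamma<\alpha\beta$. Jones, Potechin, Rajendran and Xu proved a degree-$n^\delta$ Sum-of-Squares (SoS) lower bound when $\gamma>\alpha\beta$.

We show that the lower bound continues past this *log-density threshold*. For $\beta\ge1/2$ we determine the true threshold of the standard relaxation at degree $n^\delta$. It is strictly smaller than $\alpha\beta$ whenever $\alpha<1/2<\beta$. For a dense set of $\beta$ throughout $(0,1)$ and all $\alpha<1/2$, no polynomial-size semidefinite relaxation whose constraints are independent of the graph reaches the threshold. In the previously known range, we replace the polynomial slack by a polynomial in the degree and $\log n$, and we satisfy the vertex count exactly.

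The two main constructions are a signed measure on stars and a pseudodistribution on graphs built from Hrushovski's amalgamation classes.

## 1 Introduction

An instance of Densest $k$-Subgraph is an $n$-vertex graph $G$ and an integer $k$. The goal is to maximize the number $e_G(S)$ of edges inside a set $S$ of $k$ vertices. The $O(n^{1/4+\varepsilon})$-approximation of [BCCFV10] was discovered by studying random graphs, and random graphs remain the standard candidates for hard instances.

Jones, Potechin, Rajendran and Xu [JPRX23] proved that for $k\le\sqrt n$, SoS fails on random graphs throughout the range where the method of [BCCFV10] fails. It is natural to expect that SoS succeeds in the complementary range. We show that for the standard relaxation this is false.

### 1.1 Our contributions

Let $\mathrm{SoS}_d(G,k)$ be the value of the degree-$d$ SoS relaxation of
$$\max\ e_G(x)=\sum_{uv\in E(G)}x_ux_v\qquad\text{subject to}\qquad x_v^2=x_v,\quad \sum_v x_v=k. \tag{1}$$
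For random graphs we take $G\sim\mathcal G_{n,p}$, $p=n^{-\beta}$ and $k=\lfloor n^\alpha\rfloor$, with constants $\alpha\in(0,1/2]$ and $\beta\in(0,1)$.

Theorem 1.1 of [JPRX23] gives, for $\gamma>\alpha\beta$, a degree-$n^\delta$ pseudoexpectation of value about $k^2n^{-\gamma}/2$. It meets the vertex count approximately and in expectation. Our main theorem replaces $\alpha\beta$ by
$$\gamma^*=\begin{cases}\alpha\beta,&\beta\le1/2,\\[2pt] \max\left\{\frac\alpha2,\ \alpha-\frac{1-\beta}2\right\},&\beta\ge1/2.\end{cases}$$

**Theorem 1.1.** For every even $d=d(n)\ge2$, with high probability
$$\mathrm{SoS}_d(G,k)\ \ge\ \frac{k^2n^{-\gamma^*}}{(d\log n)^5}.$$
If $\beta\ge1/2$, the exponent is optimal: with high probability $\mathrm{SoS}_6(G,k)=O(k^2n^{-\gamma^*}\log n)$.

Thus the degree-$n^\delta$ lower bound holds for all $\gamma>\gamma^*$ and $\delta<(\gamma-\gamma^*)/5$. For $\alpha<1/2<\beta$ the gain in the exponent is
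$$\alpha\beta-\gamma^*=\min\left\{\alpha\left(\beta-\tfrac12\right),\ (1-\beta)\left(\tfrac12-\alpha\right)\right\}>0.$$
For example, take $\alpha=1/4$ and $\beta=3/4$. A polynomial-time algorithm certifies that all $k$-subgraphs have average degree at most $n^{1/16+\varepsilon}$. SoS of degree $n^{\Omega(\varepsilon)}$ cannot certify $n^{1/8-\varepsilon}$.

The case $\beta\ge 1/2$ follows from a statement that needs no randomness.

**Theorem 1.2.** There is an absolute constant $c>0$ such that, for every $n$-vertex graph $G$ of average degree $D\ge1$, all $2\le k\le n/8$ and all even $d\ge 2$,
$$\mathrm{SoS}_d(G,k)\ \ge\ \frac{c\,k\sqrt{\min\{k,D\}}}{(d\log n)^{5/2}}.$$

For $\alpha=\beta=1/2$, a Chernoff bound and a union bound show that with high probability every $k$-set spans $O(k\log n)$ edges. This gives the following sharpening of the $n^{1/4-\varepsilon}$ gap of [JPRX23].

**Corollary 1.3.** Degree-$d$ SoS has integrality gap $\Omega\big(n^{1/4}d^{-5/2}\log^{-7/2}n\big)$.

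At constant degree we also cross the threshold for $\beta<1/2$. This result covers all semidefinite certificates of polynomial size (Definition 2.1).

**Theorem 1.4.** Fix $\alpha<1/2$ and integers $0<a<b$ and $d\ge1$. There is $c>0$ such that the following holds whenever
$$\frac ab\ \le\ \beta\ \le\ \frac ab+2^{-16bd/(1-2\alpha)}.$$
Every set of graphs with a certificate of size $n^d$ for the bound $ck^{2-a/b}$ has probability $o(1)$.

In particular, for even $d$, with high probability $\mathrm{SoS}_d(G,k)\ge ck^{2-a/b}$. If also $a=1$, $\beta>1/b$ and $d\ge2b+2$, then with high probability $\mathrm{SoS}_d(G,k)=\Theta(k^{2-1/b})$.

The log-density bound is $k^{2-\beta}$, which is polynomially smaller when $\beta>a/b$. For fixed $d$ and $\alpha$, the interiors of these intervals form a dense open subset of $(0,1)$. Intersecting over $d$ and over a sequence $\alpha\uparrow1/2$ gives the following.

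**Corollary 1.5.** There is a dense $G_\delta$ set of $\beta\in(0,1)$ with this property. For every $\alpha<1/2$ and every $d$ there is $\varepsilon>0$ such that certificates of size $n^d$ prove the bound $k^{2-\beta+\varepsilon}$ only with probability $o(1)$.

### 1.2 The log-density framework

A graph with $n$ vertices and average degree $D$ has log-density $\log_nD$. By counting caterpillars with prescribed leaves, [BCCFV10, Section 3.2] certifies that no $k$-subgraph of $\mathcal G_{n,p}$ has log-density above $1-\beta+\varepsilon$. This is the condition $\gamma<\alpha\beta$.

That argument first passes to a subgraph of large *minimum* degree, and the linear program of [BCCFV10] contains minimum-degree constraints. Program (1) has no such constraints, and our results show that the difference matters. As in the theorem of [JPRX23], the edge count enters only through its pseudoexpectation. We make no claim about programs with additional constraints that depend on $G$.

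### 1.3 Our approach

For Theorem 1.2 we write down a signed measure on vertex sets and prove positivity with Markov's inequality for derivatives of polynomials.

For Theorem 1.4, calibrating against an ordinary planted subgraph cannot work directly, because that subgraph is detectable. We instead plant a *pseudodistribution* on $k$-vertex graphs. It has density $\Omega(k^{-a/b})$, but it gives weight zero to the small subgraphs that would reveal it. A factorization lemma converts such an object into a lower bound on certificates. The same lemma, applied to an actual planted graph, gives Theorem 1.1 for $\beta\le1/2$.

### 1.4 Related work

**Lower bounds for Densest $k$-Subgraph.** The closest work is [JPRX23]. Earlier, [BCGVZ12] proved polynomial SoS gaps on instances obtained by reduction. Sherali–Adams gaps at the log-density threshold are due to [BCGVZ12, CM18]. Low-degree lower bounds at the threshold appear in [DMW23]. Excluding small dense subgraphs, as in Section 4.4, follows [JPRX23, DMW23].

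**General semidefinite relaxations.** Section 4 follows the strategy of Lee, Raghavendra and Steurer [LRS15], which replaces a certificate by a low-degree square. We test against a pseudocalibrated density [BHKKMP16] and rescale certificates in the spirit of [BDP15]. Exponential lower bounds for semidefinite formulations of other problems have appeared recently [OAI26, KL26, BI26]. We claim no priority for the general passage from low degree to semidefinite size, and we prove the version that we need.

**Amalgamation.** The graph class of Section 5.1 is an instance of Hrushovski's construction with a control function [Hru88]; see [Mar22, Section 4] for an account. Lemma 5.2 is the standard reflection positivity and linear independence of homomorphism densities [Lov12].

### 1.5 Organization of the paper

Section 2 fixes notation, and Section 3 proves Theorem 1.2. Section 4 develops the conversion to certificate lower bounds and completes the lower bound of Theorem 1.1. Section 5 proves the lower bound of Theorem 1.4. Appendix A enforces the vertex count, and Appendix B proves the upper bounds.

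## 2 Preliminaries

Logarithms are natural unless a base is shown. We write $x_U=\prod_{u\in U}x_u$, $|x|=\sum_vx_v$ and $(y)_j=y(y-1)\cdots(y-j+1)$. Sets are identified with their indicator vectors. A graph $F$ has $v(F)$ vertices and $e(F)$ edges. An edge set is regarded as a graph without isolated vertices.

### 2.1 The Sum-of-Squares algorithm

A degree-$d$ pseudoexpectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for $\deg f\le d/2$. It satisfies a constraint $h=0$ if it vanishes on all multiples of $h$ of degree at most $d$. Then $\mathrm{SoS}_d(G,k)$ is the maximum of $\tilde{\mathbb E}e_G$ subject to the constraints in (1).

### 2.2 Semidefinite certificates

**Definition 2.1.** A set $\mathcal A$ of graphs on $[n]$ has a *certificate of size $N$ for the bound $t$* if there are positive semidefinite (PSD) $N\times N$ matrices $A(G)$ and $B(S)$ with
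$$t-e_G(S)=\operatorname{tr}A(G)B(S)\qquad\text{for all }G\in\mathcal A,\ |S|=k.$$

This is the usual dual description of a semidefinite relaxation in which the graph appears only in the objective [LRS15].

**Fact 2.2.** The set $\{G:\mathrm{SoS}_d(G,k)\le t\}$ has a certificate of size $n^d$ for the bound $t$.

*Proof.* Viewed as functions on $k$-sets, sums of squares of polynomials of degree at most $d/2$ form a closed cone. Suppose $t-e_G$ lies outside it. Take a separating functional, add a small multiple of the uniform distribution, and normalize. The result is a feasible pseudoexpectation of value greater than $t$. So if $\mathrm{SoS}_d(G,k)\le t$, then $t-e_G$ lies in the cone. Let $A(G)$ be its Gram matrix in the monomial basis, and let $B(S)$ be the outer product of the vector of monomials at $S$. ∎

### 2.3 $p$-biased Fourier analysis

Put $\xi_p=\sqrt{(1-p)/p}$ and $\chi^p_e(G)=(G_e-p)/\sqrt{p(1-p)}$. The products $\chi_F^p=\prod_{e\in F}\chi^p_e$ form an orthonormal basis under $\mathcal G_{n,p}$. For $p\le1/2$,
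$$G_e=p(1+\xi_p\chi^p_e),\qquad G_e\chi_e^p=\xi_pG_e,\qquad(\chi^p_e)^2=1+\kappa_p\chi^p_e\ \text{ with }\ 0\le\kappa_p\le p^{-1/2}. \tag{2}$$

We also use a counting bound. If $J\subseteq\binom{[n]}2$, $L\ge1$ and $e(J)+j\le2L+1$, then
$$\sum_{F\supseteq J,\ e(F)=e(J)+j}n^{v(J)-v(F)}\le(25L^2)^j. \tag{3}$$
To see this, add the edges one at a time. Each endpoint is one of at most $4L$ old vertices, or one of at most $n$ new vertices of weight $1/n$.

## 3 The Star Construction

### 3.1 Motivation for the star measure

To raise the edge count without raising the vertex count, we add many edges and subtract their endpoints. This leaves a negative number of isolated vertices, which a square could detect by separating degree zero from degree one. We therefore also add a few stars with up to about $T$ leaves. A low-degree polynomial that changes noticeably between zero leaves and one leaf must be very large on those stars. Their positive contribution pays for the negative one.

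### 3.2 Positivity

Let $L\ge2$ be an integer, and let $G'=(V',E')$ have minimum degree at least $T\ge1$.

Markov's inequality states that $|\varphi'(0)|\le(2L^2/T)\max_{[0,T]}|\varphi|$ for polynomials of degree at most $L$. By Hahn–Banach, the functional $\varphi\mapsto\varphi'(0)$ is represented by a signed measure on $[0,T]$ of total variation at most $2L^2/T$. Normalizing its absolute value gives a probability measure $\omega$ with
$$\varphi'(0)^2\le\frac{4L^4}{T^2}\int\varphi^2\,d\omega\qquad(\deg\varphi\le L). \tag{4}$$

Let $(v,u)$ be a uniformly random ordered edge of $G'$, and independently draw $r\sim\omega$. Let $X$ contain each neighbor of $v$ independently with probability $r/\deg v$. Put $\Delta=\sqrt T/(24L^2)$. Define a signed measure of total mass one on subsets of $V'$ by
$$\begin{aligned}\nu(f)={}&\Big(\frac34-\frac1{2T}\Big)f_\emptyset+\frac14\mathbb Ef_v+\frac1{4T}\mathbb E\big[f(X)+f(X\cup\{v\})\big]\\&+\Delta\,\mathbb E\big[f_{uv}-f_u-f_v+f_\emptyset\big].\end{aligned}$$
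Here $f_\emptyset,f_v,f_{uv}$ are the values of $f$ at $\emptyset,\{v\},\{u,v\}$.

**Lemma 3.1.** If $\deg f\le L$, then $\nu(f^2)\ge0$.

*Proof.* For fixed $v$, the means of $f(X)$ and $f(X\cup\{v\})$ given $r$ are polynomials in $r$ of degree at most $L$. Their derivatives at zero are
$$s_0=\mathbb E[f_u-f_\emptyset\mid v],\qquad s_1=\mathbb E[f_{uv}-f_v\mid v].$$
Put $\tilde s_i=s_i\sqrt T/(2L^2)$. By Jensen's inequality and (4), the first line of $\nu(f^2)$ is at least
$$\tfrac14\,\mathbb E\big[f_\emptyset^2+f_v^2+\tilde s_0^2+\tilde s_1^2\big]. \tag{5}$$

Let $h=f_{uv}-f_u-f_v+f_\emptyset$. It is symmetric in $u,v$, and $\mathbb E[h\mid v]=s_1-s_0$. We have
$$f_{uv}^2-f_u^2-f_v^2+f_\emptyset^2=2(f_u-f_\emptyset)(f_v-f_\emptyset)+2h(f_u+f_v-f_\emptyset)+h^2.$$
Drop $h^2$ and use $\mathbb E[hf_u]=\mathbb E[hf_v]$. The second line of $\nu(f^2)$ is then at least
$$\begin{aligned}2\Delta\,\mathbb E\big[s_1(2f_v-f_\emptyset)-s_0f_v\big]&=\tfrac16\,\mathbb E\big[\tilde s_1(2f_v-f_\emptyset)-\tilde s_0f_v\big]\\&\ge-\tfrac1{12}\,\mathbb E\big[f_\emptyset^2+3f_v^2+\tilde s_0^2+3\tilde s_1^2\big].\end{aligned}$$
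Adding (5) proves the lemma. ∎

### 3.3 Taking unions

Let $\mu$ be the image of $\nu^{\otimes M}$ under $(S_1,\dots,S_M)\mapsto S_1\cup\dots\cup S_M$.

**Lemma 3.2.** Suppose $LT\le M$ and $M\Delta\le|E'|$. Then $\mu(f^2)\ge0$ for $\deg f\le L$, and
$$\mu(e_{G'})\ge M\Delta/2,\qquad\mu(|x|^L)\le(4\mathrm eM)^L.$$

*Proof.* The function $f(S_1\cup\dots\cup S_M)$ has degree at most $L$ in each $S_i$ separately. Positivity follows because a tensor power of a PSD form is PSD.

The marginal of $\nu$ on at most $L$ coordinates is a true probability distribution, since the indicator of an assignment is its own square. So on such coordinates $\mu$ is the law of a union of independent random sets.

The last term of $\nu$ contributes $\Delta/|E'|$ to $\nu(x_U)$ when $U\in E'$, and zero otherwise. The other terms contribute nonnegatively. Hence for $uv\in E'$,
$$\mu(x_ux_v)\ge1-(1-\Delta/|E'|)^M\ge\frac{M\Delta}{2|E'|}.$$
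Summing over edges gives the first estimate.

From $\mathbb E\binom{|X|}j\le T^j/j!$ and $\Delta\le T/2$, we get $\sum_{|U|=j}\nu(x_U)\le T^{j-1}$ for all $j\ge1$. For $|U|\le L$, a union bound gives $\mu(x_U)\le\sum\prod_i\nu(x_{U_i})$, where the sum is over decompositions $U=U_1\sqcup\dots\sqcup U_M$. Therefore the coefficient of $y^L$ in
$$\mu(\mathrm e^{y|x|})=\sum_U\mu(x_U)(\mathrm e^y-1)^{|U|}$$
is at most its coefficient in $\big(1+\sum_{j\ge1}T^{j-1}(\mathrm e^y-1)^j\big)^M$. This series has nonnegative coefficients. At $y=L/(4M)\le1/(4T)$ its value is at most $(1+4y)^M\le\mathrm e^L$. Thus $\mu(|x|^L)\le L!\,y^{-L}\mathrm e^L\le(4\mathrm eM)^L$. ∎

The next lemma is proved in Appendix A.

**Lemma 3.3 (Padding).** Let $d\le k/4$ be even and positive, and let $L=6d\lceil\log_2n\rceil$. Let $G'=(V',E')$ be a subgraph of $G$ that omits at least $2k$ vertices. Suppose $\mu$ is a signed measure of mass one on subsets of $V'$, with $\mu(f^2)\ge0$ for $\deg f\le L$ and $\mu(|x|^L)\le(k/4)^L$. Then $\mathrm{SoS}_d(G,k)\ge\mu(e_{G'})/2$.

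*Proof of Theorem 1.2.* Let $L=6d\lceil\log_2n\rceil$. Some $k$-set spans at least $\lfloor k/2\rfloor$ edges, which suffices if $\min\{k,D\}<L^5$. So assume $\min\{k,D\}\ge L^5$.

Delete the $2k\le n/4$ vertices of smallest degree, losing at most $nD/4$ edges. Then repeatedly delete vertices of degree below $D/8$. The remaining graph $G'$ has at least $nD/8$ edges and minimum degree at least $D/8$.

Take $M=\lfloor k/50\rfloor$ and $T=\min\{D/8,M/L\}\ge1$. Then $M\Delta\le nD/8$ and $4\mathrm eM\le k/4$. Lemmas 3.2 and 3.3 give
$$\mathrm{SoS}_d(G,k)\ge M\Delta/4=\Omega\big(k\sqrt{\min\{k,D\}}\,L^{-5/2}\big).\qquad∎$$

For $\beta\ge1/2$ we have $k^2n^{-\gamma^*}=\Theta(k\sqrt{\min\{k,np\}})$, and $D=(1+o(1))np$ with high probability. This proves the lower bound of Theorem 1.1 in that range.

## 4 From Pseudographs to Certificate Lower Bounds

### 4.1 Setup

Let $\mathcal C$ be a class of graphs closed under isomorphism and under taking subgraphs. Let $\mathcal C_L$ consist of its members with at most $2L$ edges.

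**Definition 4.1.** An *$(L,q,\mathcal C)$-pseudograph* is a degree-$2L$ pseudoexpectation on Boolean variables $H_e$, $e\in\binom{[k]}2$, that is invariant under permutations of $[k]$ and whose moments $\pi(F)=\tilde{\mathbb E}\prod_{e\in F}H_e$ satisfy
$$0\le\pi(F)\le q^{e(F)}\,\mathbf 1[F\in\mathcal C].$$
We regard $\pi$ as a function of the isomorphism type. We set $\pi(F)=0$ if $e(F)>2L$ or $v(F)>k$.

**Theorem 4.2.** Fix $c>0$, and let the other parameters depend on $n$. Assume $k\le\sqrt n$, $0<p\le q\le1/2$, $0<\theta<1$, $L^2\le k^2q$ and $k^2q\to\infty$. Suppose there is an $(L,q,\mathcal C)$-pseudograph with $\pi(\text{edge})\ge cq$, and that:

1. $n^{v(F)}(\theta p)^{e(F)}\ge1$ for all $F\in\mathcal C_L$;
2. $(k^2/n)^{v(F)}\big(q^2/(\theta p)\big)^{e(F)}\le1$ for all $F\in\mathcal C_L$;
3. $N^2(10^6L^4\theta\log n)^{L/2}\to0$.

Then every set of graphs with a certificate of size $N$ for the bound $t=ck^2q/4$ has probability $o(1)$ under $\mathcal G_{n,p}$.

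For the proof, let $Y$ be obtained from $G\sim\mathcal G_{n,p}$ by keeping each edge independently with probability $\theta$. Write $\chi_I=\chi_I^{\theta p}(Y)$.

### 4.2 Low-degree square roots

**Lemma 4.3.** Let $n^{-2}\le\theta\le1/(4\mathrm e\log n)$. Let $A(G)$ be $N\times N$ matrices with $0\preceq A(G)\preceq\mathrm{Id}$. There is a rectangular matrix function $R(Y)=\sum_IR_I\chi_I$ such that
$$R^\top R=\mathbb E[A(G)\mid Y],\qquad\sum_{|I|=j}\|R_I\|_F^2\le N(30\,\theta\log n)^j\quad\text{for all }j.$$

*Proof.* Put $s=1+1/(2\log n)$ and $\lambda=1/(4\mathrm e\theta\log n)\in[1,n^2]$. Then $\lambda^s\le\mathrm e\lambda$, so $s\lambda^s\theta\le s-1$.

*A trace inequality.* For PSD matrices $P,Q$,
$$\mathcal D_P(Q):=\operatorname{tr}\big(Q^s-P^s-sP^{s-1}(Q-P)\big)\ \ge\ (s-1)\operatorname{tr}P^{s-1}\big(\sqrt Q-\sqrt P\big)^2. \tag{6}$$
Indeed, in eigenbases $u_i,v_j$ with eigenvalues $a_i,b_j$, we have $\operatorname{tr}f(P)g(Q)=\sum\langle u_i,v_j\rangle^2f(a_i)g(b_j)$. So (6) reduces to the scalar inequalities
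$$y^s-1-s(y-1)\ge(s-1)(y\log y-y+1)\ge(s-1)(\sqrt y-1)^2.$$
Note also that $\mathcal D_P$ is convex and $\mathcal D_P(P)=0$.

*The induction.* Number the vertex pairs $1,\dots,m$. We construct PSD matrices $\sigma_i$, depending on $G_{i+1},\dots,G_m$, with $N\times N$ blocks indexed by $I,I'\subseteq[i]$. They will satisfy $\mathbb E\operatorname{tr}\sigma_i^s\le N$ and
$$\mathbb E[A\mid Y_1,\dots,Y_i,G_{i+1},\dots,G_m]=\sum_{I,I'\subseteq[i]}\lambda^{-(|I|+|I'|)/2}\chi_I\chi_{I'}\,\sigma_i[I,I']. \tag{7}$$

Start with $\sigma_0=A$. For the step, fix $G_{i+2},\dots,G_m$ and write $\sigma(g)$ for $\sigma_i$ at $G_{i+1}=g$. Put $\tau(y)=\mathbb E[\sigma\mid Y_{i+1}=y]$ and $P=\mathbb E\sigma=\mathbb E\tau$. Expand $\sqrt\tau=X_0+\chi_{i+1}X_1$ with $X_0,X_1$ symmetric, and set
$$\sigma_{i+1}=\begin{pmatrix}X_0&\sqrt\lambda X_1\end{pmatrix}^{\!\top}\begin{pmatrix}X_0&\sqrt\lambda X_1\end{pmatrix}.$$
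This preserves (7).

Since $P=X_0^2+X_1^2$, the nonzero eigenvalues of $\sigma_{i+1}$ are those of $P+(\lambda-1)X_1^2$. For $0\le w\le\lambda-1$ we have $P+wX_1^2\preceq\lambda P$. Differentiate $\operatorname{tr}(P+wX_1^2)^s$ in $w$ and use operator monotonicity of the power $s-1$. This gives
$$\operatorname{tr}\sigma_{i+1}^s\le\operatorname{tr}P^s+s\lambda^s\operatorname{tr}P^{s-1}X_1^2\le\operatorname{tr}P^s+\frac{s\lambda^s}{s-1}\,\mathbb E\mathcal D_P(\tau).$$
The second step uses $X_1^2\preceq\mathbb E(\sqrt\tau-\sqrt P)^2$ and (6).

Now $\tau(1)=\sigma(1)$ and $(1-\theta p)\tau(0)=(1-\theta)P+\theta(1-p)\sigma(0)$. By convexity,
$$\mathbb E\mathcal D_P(\tau)\le\theta\,\mathbb E\mathcal D_P(\sigma)=\theta\,(\mathbb E\operatorname{tr}\sigma^s-\operatorname{tr}P^s).$$
Hence $\operatorname{tr}\sigma_{i+1}^s\le\mathbb E\operatorname{tr}\sigma^s$, which completes the induction.

*The square root.* Factor $\sigma_m[I,I']=C_I^\top C_{I'}$ and put $R_I=\lambda^{-|I|/2}C_I$. The sum $\sum_{|I|=j}\|C_I\|_F^2$ is the trace of a principal submatrix of $\sigma_m$ of order at most $Nn^{2j}$. By Hölder's inequality it is at most $(Nn^{2j})^{1-1/s}N^{1/s}\le N\mathrm e^j$. Finally, $\mathrm e/\lambda\le30\,\theta\log n$. ∎

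### 4.3 Proof of Theorem 4.2

Let $A,B$ be a certificate for a nonempty set $\mathcal A$. Throughout, $S$ is a uniformly random $k$-set.

**Rescaling.** Compress all matrices to the span of the ranges of the $A(G)$. Choose a matrix of maximum determinant in the convex hull of the $A(G)$, and change basis so that it is the identity. First-order optimality gives $\operatorname{tr}A(G)\le N$. Averaging the certificate identity gives $\operatorname{tr}B(S)\le t$. After scaling, we may assume $A(G)\preceq\mathrm{Id}$ and $\|B(S)\|\le Nt$.

Set $A(G)=0$ outside $\mathcal A$, and let $R$ be given by Lemma 4.3. Its hypothesis on $\theta$ follows from condition 3 and from condition 1 for a single edge.

**The planted functional.** Define a linear functional on functions of $Y$ by
$$\ell_S(\chi_F)=\mathbf 1[V(F)\subseteq S]\;\pi(F)\,\xi_{\theta p}^{\,e(F)}.$$
Place the pseudograph $H$ on $S$ and let $Y_0\sim\mathcal G_{n,\theta p}$. Since $\mathbb E_{Y_0}\chi^{\theta p}_e(Y_0\cup H)=\xi_{\theta p}H_e$, we have
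$$\ell_S(f^2)=\mathbb E_{Y_0}\tilde{\mathbb E}\,f(Y_0\cup H)^2\ge0\qquad(\deg f\le L). \tag{8}$$
Put $h(F)=\mathbb E_S\ell_S(\chi_F)$. Since $\Pr[V(F)\subseteq S]\le(k/n)^{v(F)}$, condition 2 gives
$$h(F)^2\le n^{-v(F)}\,\mathbf 1[F\in\mathcal C_L].$$
We estimate $\Psi=\mathbb E_S\,\ell_S\big(\operatorname{tr}R^\top RB(S)\big)$ from both sides.

**Lower bound on $\Psi$.** By (2),
$$\mathbb E_S|\ell_S(\chi_I\chi_{I'})|\le\sum_{J\subseteq I\cap I'}(\theta p)^{-e(J)/2}\,h\big((I\triangle I')\cup J\big).$$
Write $I=F_1\sqcup J\sqcup K$ and $I'=F_2\sqcup J\sqcup K$, with $F_1,F_2$ disjoint. For fixed $J,K$, condition 1 and (3) give
$$\sum_{F_1,F_2}(\theta p)^{-e(J)}h(F_1\cup J\cup F_2)^2\le\sum_{j=0}^{2L}2^j(25L^2)^j\le(100L^2)^{2L}.$$

Apply Cauchy–Schwarz first over $(F_1,F_2)$ and then over $(J,K)$. A set of size $i$ has $3^i$ decompositions into three parts. With $\epsilon=\sqrt{90\,\theta\log n}\le1/2$, Lemma 4.3 therefore gives
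$$\sum_{|I|=i,\ |I'|=j}\|R_I\|_F\|R_{I'}\|_F\;\mathbb E_S|\ell_S(\chi_I\chi_{I'})|\le N(100L^2)^L\epsilon^{i+j}.$$
By (8), the terms of $\Psi$ with $|I|,|I'|\le L$ have a nonnegative sum. Since $\sum_{\max\{i,j\}>L}\epsilon^{i+j}\le4\epsilon^L$, condition 3 yields
$$\Psi\ge-4N^2t\,(100L^2\epsilon)^L=-o(t). \tag{9}$$

**Upper bound on $\Psi$.** Let $\Lambda_S=\sum_{F\subseteq\binom S2}\pi(F)\xi_p^{e(F)}\chi_F^p(G)$. We have $\mathbb E[\chi_e^p(G)\mid Y]=(\xi_p/\xi_{\theta p})\chi_e$. It follows that $\ell_S(\mathbb E[f\mid Y])=\mathbb E_G[f\Lambda_S]$ for every function $f(G)$. The certificate identity now gives
$$\Psi=\mathbb E_G\big[\mathbf 1_{\mathcal A}\,(tZ_0-Z_1)\big],\qquad Z_0=\mathbb E_S\Lambda_S,\quad Z_1=\mathbb E_S[\Lambda_S\,e_G(S)].$$

Put $u(F)=(k/n)^{v(F)}(q\xi_p)^{e(F)}\mathbf 1[F\in\mathcal C_L]$. By (3) and conditions 2 and 3,
$$\sum_{F\ne\emptyset}u(F)^2\le\sum_{j\ge1}(25L^2\theta)^j=o(1).$$
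The Fourier coefficients of $Z_0$ are bounded by $u$, and $\mathbb EZ_0=1$. So $\|Z_0-1\|_2=o(1)$.

For $Z_1$, place $F$ inside $[k]$ and use (2) to obtain
$$\widehat{Z_1}(F)=\Pr[V(F)\subseteq S]\;\xi_p^{e(F)}\sum_{e\in\binom{[k]}2}\big(p\,\pi(F\setminus e)+(1-p)\,\pi(F\cup e)\big).$$
In particular, $\mathbb EZ_1\ge\binom k2cq\ge4t/3$. Using $p\le q$ and $p\xi_p\le1$,
$$0\le\widehat{Z_1}(F)\le(k^2q+2L)\,u(F)+\sum_{e\in F}(k/n)^{v(F)-v(F\setminus e)}\,u(F\setminus e).$$
The last sum vanishes unless $e(F)\le2L+1$. By Cauchy–Schwarz, (3) and $(k/n)^2\le1/n$, its squares sum over $F$ to $O(L^3)$. Thus $\|Z_1-\mathbb EZ_1\|_2=o(k^2q)+O(L^{3/2})=o(t)$.

Consequently $\Psi\le-\Pr[\mathcal A]\,t/3+o(t)$. Together with (9), this gives $\Pr[\mathcal A]=o(1)$. ∎

### 4.4 The lower bound of Theorem 1.1 for $\beta\le1/2$

Let $t_0=k^2n^{-\alpha\beta}(d\log n)^{-5}$. With high probability some $k$-set spans at least $\max\{\lfloor k/2\rfloor,k^2p/3\}$ edges, so we may assume that $t_0$ exceeds this. Set
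$$N=n^d,\qquad L=\lceil2(d+1)\log n\rceil,\qquad\theta=\frac{10^{-7}}{L^4\log n}.$$
Condition 3 holds. Define $\beta'$ by $\theta p=n^{-\beta'}$, and let $q=k^{-\beta'}/(125L^2)$.

Since $k^{-\beta'}\ge\sqrt\theta\,n^{-\alpha\beta}$, we have $k^2q/8\ge t_0$ for large $n$. Our assumption on $t_0$ then gives $q\ge p$ and $k^2q\ge k$. It also gives $(d\log n)^5\le3k$, so $L^2\le k$.

Call a graph $J$ *bad* if $e(J)\le2L$ and $v(J)<\beta'e(J)$. Let $\mathcal C$ be the class of graphs with no bad subgraph. Condition 1 holds by definition. The left side of condition 2 is at most $(k^2/n)^{v(F)-\beta'e(F)}\le1$.

Sample $H\sim\mathcal G_{k,q}$ and erase all its edges if it has a bad subgraph. This distribution is an $(L,q,\mathcal C)$-pseudograph. To bound its edge probability, condition on one fixed edge being present before the erasure. A bad $J$ with $j$ edges has $q^j\le k^{-v(J)}(125L^2)^{-j}$. By (3) with $k$ in place of $n$, the expected number of bad subgraphs avoiding the fixed edge is at most $\sum_{j\ge1}5^{-j}=1/4$. The expected number containing it is at most $1/(4k^2q)\le1/4$.

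Hence $\pi(\text{edge})\ge q/2$. Theorem 4.2 and Fact 2.2 give $\mathrm{SoS}_d(G,k)\ge k^2q/8\ge t_0$ with high probability. ∎

## 5 Pseudographs Beyond the Threshold

### 5.1 An amalgamation class

Fix $0<a<b$ and put $\delta(F)=v(F)-\frac abe(F)$. In this section subgraphs may have isolated vertices. Define
$$\mathcal C=\big\{F:\ e(J)+1\le2^{\,b\,\delta(J)}\text{ for every subgraph }J\subseteq F\big\}.$$
This class contains a single edge. On $\mathcal C$ the weight $\delta$ grows with the number of edges, and this growth leaves room to take $\beta>a/b$.

A subgraph $K\subseteq F$ is *closed* if $\delta(K')>\delta(K)$ whenever $K\subsetneq K'\subseteq F$. Closed subgraphs are induced.

**Lemma 5.1.** If $F_1,F_2\in\mathcal C$ and $K=F_1\cap F_2$ is closed in both, then $F_1\cup F_2\in\mathcal C$.

*Proof.* Let $J\subseteq F_1\cup F_2$ and $J_i=J\cap F_i$. We may assume that neither $J_i$ lies in $K$, since otherwise $J$ lies in $F_1$ or $F_2$. By inclusion–exclusion and closedness,
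$$\delta(J)-\delta(J_1)=\delta(J_2)-\delta(J_2\cap K)=\delta(J_2\cup K)-\delta(K)\ge1/b.$$
The same holds with the indices swapped. Hence $2^{b\delta(J)}\ge2\max_i(e(J_i)+1)\ge e(J)+1$. ∎

### 5.2 Positivity

Fix $L$. Let $W$ be a symmetric $2L\times2L$ matrix whose entries on and above the diagonal are independent and uniform in $[0,1]$. Put
$$w(F)=\mathbb E_W\,\mathbb E_{\iota:V(F)\to[2L]}\prod_{uv\in E(F)}W_{\iota(u)\iota(v)}\in(0,1].$$

An *extension* of a graph $\Gamma$ is a graph with at most $2L$ vertices that contains $\Gamma$ as an induced subgraph and has no isolated vertex outside $\Gamma$. We identify extensions that are isomorphic by a map fixing $\Gamma$ pointwise. Write $\sigma\oplus_\Gamma\sigma'$ for two extensions glued along $\Gamma$.

**Lemma 5.2.** The matrix $\big(w(\sigma\oplus_\Gamma\sigma')\big)_{\sigma,\sigma'}$ is positive definite.

*Proof.* For $\iota:V(\Gamma)\to[2L]$, let $W_\Gamma(\iota)$ be the product of $W$ over the edges of $\Gamma$. Let $t_\sigma(\iota)$ be the product over the other edges of $\sigma$, averaged over all ways of extending $\iota$ to $\sigma$. The matrix has entries $\mathbb E[W_\Gamma\,t_\sigma t_{\sigma'}]$, so it is PSD. A null vector would give a polynomial identity $\sum_\sigma c_\sigma t_\sigma(\iota)=0$ in $W$ for a fixed injective $\iota$.

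Choose $\sigma$ with $c_\sigma\ne0$ having the most vertices, and extend $\iota$ injectively to $\sigma$. Suppose the resulting monomial also occurs in $t_{\sigma'}$, where $c_{\sigma'}\ne0$. The new vertices of $\sigma'$ must cover the images of all new vertices of $\sigma$. By maximality they do so bijectively, so $\sigma'=\sigma$. Hence the monomial cannot cancel, a contradiction. ∎

**Proposition 5.3.** There is $\varepsilon\in(0,1/2]$, independent of $k$, such that with $q=\varepsilon k^{-a/b}$ the moments
$$\pi(F)=z(F)\,w(F)\,\mathbf 1[F\in\mathcal C],\qquad z(F)=\varepsilon^{v(F)}q^{e(F)},$$
define an $(L,q,\mathcal C)$-pseudograph. It has $\pi(\text{edge})=\varepsilon^2q/2$.

*Proof.* Only positivity needs an argument. Implicit constants below depend only on $L$.

Let $\deg f\le L$. Monomials outside $\mathcal C$ do not affect $\tilde{\mathbb E}f^2$, so we may write
$$f=\sum_\tau\ \sum_{\varphi:V(\tau)\hookrightarrow[k]}f_\tau(\varphi)\prod_{e\in E(\tau)}H_{\varphi(e)}.$$
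Here $\tau$ runs over representatives of the graphs in $\mathcal C$ with at most $L$ edges and no isolated vertices. Each $f_\tau$ is taken to be invariant under $\operatorname{Aut}\tau$.

For a subgraph $K\subseteq\tau$ and an injection $\psi:V(K)\to[k]$, put
$$y_{\tau,K}(\psi)=\frac{z(\tau)}{\sqrt{z(K)}}\sum_{\varphi\text{ extending }\psi}f_\tau(\varphi),\qquad Q=\sum_\tau\sum_{K\text{ closed in }\tau}\|y_{\tau,K}\|_2^2.$$

*Subgraphs that are not closed are small.* Suppose $K$ is not closed. Choose a maximal $K'\supsetneq K$ with $\delta(K')\le\delta(K)$. Then $K'$ is closed, and Cauchy–Schwarz gives
$$\|y_{\tau,K}\|_2^2\le k^{v(K')-v(K)}\frac{z(K')}{z(K)}\|y_{\tau,K'}\|_2^2\le\varepsilon\,k^{\delta(K')-\delta(K)}Q\le\varepsilon Q. \tag{10}$$

*Expansion by overlaps.* A pair of embeddings of $\tau,\tau'$ determines a partial bijection $\rho$ between their vertex sets, recording which vertices coincide. Let $F_\rho$ be the resulting union and $K_\rho$ the intersection, viewed as a subgraph of both $\tau$ and $\tau'$. Then $z(F_\rho)=z(\tau)z(\tau')/z(K_\rho)$.

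Let $E_\rho$ be the sum of $z(\tau)z(\tau')f_\tau(\varphi)f_{\tau'}(\varphi')$ over pairs with overlap exactly $\rho$. Then
$$\tilde{\mathbb E}f^2=\sum_{\tau,\tau',\rho}w(F_\rho)\mathbf 1[F_\rho\in\mathcal C]\,\frac{E_\rho}{z(K_\rho)},\qquad\sum_{\rho'\supseteq\rho}E_{\rho'}=z(K_\rho)\,\langle y_{\tau,K_\rho},y_{\tau',K_\rho}\rangle.$$
Invert the second identity by inclusion–exclusion. Since $z(K_{\rho'})\le\varepsilon z(K_\rho)$ for $\rho'\supsetneq\rho$, we obtain
$$\tilde{\mathbb E}f^2=\sum_{\tau,\tau',\rho}\big(w(F_\rho)\mathbf 1[F_\rho\in\mathcal C]+O(\varepsilon)\big)\langle y_{\tau,K_\rho},y_{\tau',K_\rho}\rangle.$$
By (10), the terms in which $K_\rho$ is not closed on both sides contribute $O(\sqrt\varepsilon)Q$. In the other terms the indicator equals one, by Lemma 5.1. Therefore
$$\tilde{\mathbb E}f^2=\sum_{K_\rho\text{ closed in }\tau\text{ and }\tau'}w(F_\rho)\langle y_{\tau,K_\rho},y_{\tau',K_\rho}\rangle+O(\sqrt\varepsilon)Q. \tag{11}$$

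*The main term.* A triple $(\tau,K,\psi)$ with $K$ closed determines a graph $\Gamma=\psi(K)$ on a subset of $[k]$ and an extension $\sigma$ of $\Gamma$. Let $y(\Gamma,\sigma)$ be the sum of $y_{\tau,K}(\psi)$ over the triples that give $(\Gamma,\sigma)$. These triples differ by automorphisms of $\tau$, so the summands are equal. Hence $\sum y(\Gamma,\sigma)^2\ge Q$.

Because closed subgraphs are induced, the sum in (11) equals
$$\sum_\Gamma\sum_{\sigma,\sigma'}w(\sigma\oplus_\Gamma\sigma')\,y(\Gamma,\sigma)\,y(\Gamma,\sigma').$$
There are finitely many isomorphism types of $\Gamma$. By Lemma 5.2, this is at least $c_LQ$ for some $c_L>0$ depending only on $L$. So (11) is nonnegative for small enough $\varepsilon$. ∎

### 5.3 The lower bound of Theorem 1.4

Set
$$L=2^{\lceil16bd/(1-2\alpha)\rceil},\qquad\eta=\frac{(1-2\alpha)\log_2(2L+1)}{4bL},\qquad\theta=n^{-\eta},\qquad N=n^d.$$
Then $\eta>4d/L>2^{-16bd/(1-2\alpha)}$. The first inequality gives condition 3 of Theorem 4.2. The second gives $\theta p\ge n^{-a/b-2\eta}$.

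Take the pseudograph of Proposition 5.3. For $F\in\mathcal C_L$, concavity of the logarithm gives
$$(1-2\alpha)\,\delta(F)\ge\frac{1-2\alpha}b\log_2(e(F)+1)\ge2\eta\,e(F).$$
Hence
$$n^{v(F)}(\theta p)^{e(F)}\ge n^{\delta(F)-2\eta e(F)}\ge1,\qquad\Big(\frac{k^2}n\Big)^{v(F)}\Big(\frac{q^2}{\theta p}\Big)^{e(F)}\le\Big(\frac{k^2}n\Big)^{\delta(F)}n^{2\eta e(F)}\le1.$$
These are conditions 1 and 2. Also $p\le q$ for large $n$, $L$ is constant, and $k^2q\to\infty$. Theorem 4.2 applies with $t=\varepsilon^3k^{2-a/b}/8$. Fact 2.2 gives the statement about SoS. ∎

## 6 Conclusion

For program (1), the log-density threshold is not the SoS threshold. When $\beta\ge1/2$, the value is $k\sqrt{\min\{k,np\}}$ up to a factor polynomial in $d\log n$, at every degree $d\ge6$.

For $\beta<1/2$ our results are less complete. We cross the threshold only at constant degree and on intervals to the right of rational numbers. We do not know whether it can be crossed there at degree $n^\delta$. We also do not know whether Theorem 1.4 survives the addition of minimum-degree constraints.

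## References

- [BCCFV10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for Densest $k$-Subgraph. STOC 2010.
- [BCGVZ12] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of Densest $k$-Subgraph. SODA 2012.
- [BDP15] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program., 2015.
- [BHKKMP16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.
- [BI26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
- [CM18] E. Chlamtáč, P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.
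- [DMW23] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.
- [DS02] H. Dette, W. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. Linear Algebra Appl., 2002.
- [Gri01] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity, 2001.
- [Hru88] E. Hrushovski. A stable $\aleph_0$-categorical pseudoplane. Manuscript, 1988.
- [JPRX23] C. Jones, A. Potechin, G. Rajendran, J. Xu. Sum-of-Squares lower bounds for Densest $k$-Subgraph. arXiv:2303.17506.
- [KL26] P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
- [Lov12] L. Lovász. *Large Networks and Graph Limits.* AMS, 2012.
- [LPWY16] T. Lee, A. Prakash, R. de Wolf, H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311.
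- [LRS15] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.
- [Mar22] P. Marimon. On the non-measurability of $\omega$-categorical Hrushovski constructions. arXiv:2208.06323.
- [OAI26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

## Appendix A: Proof of the Padding Lemma

We use two published facts. Let $Z$ be a set of $2k$ vertices outside $V'$. For subsets $W,W'\subseteq Z$ of size at most $d/2$, put
$$K(m)_{W,W'}=\frac{(m)_{|W\cup W'|}}{(2k)_{|W\cup W'|}}.$$

- **Knapsack positivity** ([Gri01]; see also [LPWY16, Theorem 2.4]). The matrix $K(m)$ is PSD for all real $m\in[d,2k-d]$.
- **Matrix Markov–Lukács theorem** [DS02]. A real symmetric matrix polynomial of degree at most $2r$ that is PSD on $[m_0,m_1]$ equals $P^\top P+(m-m_0)(m_1-m)Q^\top Q$, for rectangular matrix polynomials $P,Q$ of degree at most $r$.

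**Step 1: an inequality constraint.** Put $y=2|x|/k$. Let $g$ be multilinear of degree at most $d$, and let $\|g\|_1$ be the sum of the absolute values of its coefficients.

The polynomial $1-y^2+y^L$ is nonnegative on $\mathbb R$, so it is a sum of squares. Also $0\le\mu(y^Lx_U)\le\mu(y^L)\le2^{-L}$ for $|U|\le2d$, because $x_U$ and $1-x_U$ are their own squares. Hence
$$\mu\big((1-y^2)g^2\big)\ge-\mu(y^Lg^2)\ge-n^{-6d}\|g\|_1^2.$$

Let $\upsilon$ be uniform on the subsets of $V'$ of size at most $d$. There are at most $n^d$ of them. By Möbius inversion, $\|g\|_1\le(2n)^d\max_{|U|\le d}|g(U)|$. Since $y\le1/2$ on these sets,
$$\upsilon\big((1-y^2)g^2\big)\ge\tfrac34\,n^{-d}(2n)^{-2d}\|g\|_1^2\ge n^{-6d}\|g\|_1^2.$$
So $\mu'=(\mu+\upsilon)/2$ is nonnegative on $g^2$ and on $(k^2/4-|x|^2)g^2$ whenever $\deg g\le d$.

**Step 2: equality.** Set the variables outside $V'\cup Z$ to zero. For $U\subseteq V'$ and $W\subseteq Z$, define
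$$\tilde{\mathbb E}[x_Ux_W]=\frac{\mu'\big(x_U\,(m)_{|W|}\big)}{(2k)_{|W|}},\qquad m=k-\sum_{v\in V'}x_v,$$
and extend using $x_v^2=x_v$. The identity $j\,(m)_j+(m)_{j+1}=m\,(m)_j$ shows that multiplication by $\sum_{v\in Z}x_v$ acts as multiplication by $m$. So the vertex count holds exactly.

Write a polynomial of degree at most $d/2$ as $f=\sum_Wf_Wx_W$, where each $f_W$ is a polynomial on $V'$. Then
$$\tilde{\mathbb E}f^2=\mu'\Big(\sum_{W,W'}f_WK(m)_{W,W'}f_{W'}\Big).$$
Apply the two facts on $[k/2,3k/2]$. They express the argument of $\mu'$ as a sum of terms $g^2$ and $(k^2/4-|x|^2)g^2$ with $\deg g\le d$. By Step 1, $\tilde{\mathbb E}f^2\ge0$.

Finally, $\tilde{\mathbb E}x_ux_v\ge0$ for every pair $u,v$. For pairs inside $V'$ this follows from positivity of $\mu'$. For pairs meeting $Z$, note that $m$ and $m(m-1)$ are nonnegative on $[k/2,3k/2]$, and apply the scalar Markov–Lukács theorem and Step 1. Therefore $\tilde{\mathbb E}e_G\ge\mu'(e_{G'})\ge\mu(e_{G'})/2$. ∎

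## Appendix B: Matching Upper Bounds

The following is the Kővári–Sós–Turán argument carried out in SoS.

**Lemma B.1.** Let $b\ge2$. If every $b$ distinct vertices of $G$ have at most $\kappa$ common neighbors, then $\mathrm{SoS}_{2b+2}(G,k)=O_b\big((1+\kappa)k^{2-1/b}\big)$.

*Proof.* Put $\Delta=k^{1-1/b}$ and $C=b^b+b+1$. The polynomial $\Delta^{1-b}(y)_b+C\Delta-y$ is nonnegative for $y\ge0$. Indeed, $(y)_b\ge y\Delta^{b-1}$ for $y\ge\Delta+b$, and $(y)_b\ge-b^b$ for all $y\ge0$. So it equals $\sigma_0(y)+y\sigma_1(y)$, with $\sigma_0,\sigma_1$ sums of squares of degrees at most $b$ and $b-1$.

Substitute $y_v=\sum_{u\sim v}x_u$, multiply by $x_v$, and sum over $v$. Every feasible $\tilde{\mathbb E}$ then satisfies
$$2\,\tilde{\mathbb E}e_G=\sum_v\tilde{\mathbb E}[x_vy_v]\le C\Delta k+\Delta^{1-b}\sum_v\tilde{\mathbb E}[x_v(y_v)_b].$$
Expand $(y_v)_b$ over ordered $b$-tuples $U$ of distinct neighbors of $v$, and use $0\le\tilde{\mathbb E}[x_vx_U]\le\tilde{\mathbb E}[x_U]$. The last sum is at most $\kappa\,\tilde{\mathbb E}(|x|)_b\le\kappa k^b$. Finally, $\Delta^{1-b}k^b=\Delta k$. ∎

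The number of common neighbors of $b$ vertices is binomial with mean at most $np^b$. By a union bound, with high probability $\kappa=O(1)$ if $\beta>1/b$, and $\kappa=O(\log n)$ if $\beta=1/b$. This proves the upper bound in Theorem 1.4. It also gives $\mathrm{SoS}_6(G,k)=O(k^{3/2}\log n)$ for $\beta\ge1/2$.

Let $A_G$ be the adjacency matrix. By the matrix Bernstein inequality, $\|A_G-p\mathbf 1\mathbf 1^\top\|=O(\sqrt{np\log n})$ with high probability. Hence, already at degree two,
$$2\,\tilde{\mathbb E}e_G\le pk^2+k\,\|A_G-p\mathbf 1\mathbf 1^\top\|=O\big(k\sqrt{np\log n}\big),$$
where we used $k\le\sqrt n$. The smaller of these two bounds is $O(k^2n^{-\gamma^*}\log n)$. This completes the proof of Theorem 1.1. ∎
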